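# How Many Pseudo-Classes Does Relabeling Create in Infinitely Imbalanced Logistic Regression?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li, Adams, and Bellotti address class imbalance by relabeling the minority class into pseudo-classes, and they observe that some pseudo-classes come out empty. We ask how many remain when their likelihood is maximized with no limit on the number. The likelihood reduces to a mixture criterion with *squared* weights. We study this criterion for light-tailed, overlapping classes, letting the majority sample grow first and the minority sample second. If the exponentiated Cramér transform of the majority class has a minority moment of order above 1/2, the number of pseudo-classes stays bounded at all local maxima. The exponent 1/2 cannot be lowered. For two normal classes, the global maximum eventually has one pseudo-class if the largest variance ratio is below 2, and the number diverges if the ratio is above 2. For a normal majority and minority clusters with the same covariance and smallest weight $w$, a squared separation of $(16+\varepsilon)\log(1/w)+C_\varepsilon$ gives the correct number in every dimension. The constant 16 is sharp.

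## 1. Introduction

When one class is very rare, logistic regression depends on that class essentially through its mean alone (Owen 2007). Clusters among the rare cases are therefore lost. Li, Adams, and Bellotti (2022) recover them by assigning the minority observations to $K$ pseudo-classes with proportions $\phi_1,\dots,\phi_K$. An EM algorithm estimates the assignment together with a multinomial logistic regression, and cross-validation chooses $K$.

In two of their datasets, a run with $K=3$ drove some proportions to zero and returned the performance of ordinary logistic regression. This suggests that the likelihood has a preferred number of pseudo-classes of its own. In this article, we ask what that number is, and whether it counts the minority clusters. Our answer has three parts.

1. At every sample size, a local maximum of the relabeling likelihood is a local maximum of a mixture criterion with weights $\phi_k^2$. Each pseudo-class must then hold more than half of the membership probability of some observation.
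2. In the infinitely imbalanced limit, a tail condition with critical exponent 1/2 decides whether the proportions stay away from zero as minority data accumulate. For a normal majority class, it decides whether the number of pseudo-classes is bounded or diverges.
3. In the same limit, with normal clusters and a normal majority of the same covariance, the count is correct beyond a separation of about $4\sqrt{\log(1/w)}$. Just below it, the global maximum can contain a spurious pseudo-class that no amount of data removes.

Powers of cluster probabilities have appeared in entropy-constrained soft quantization (Buhmann and Kühnel 1993; Rose and Miller 1993). The closest theory concerns hard assignments. György et al. (2003) showed that the optimal entropy-constrained quantizer of a known source has finitely or infinitely many codewords according to the tail of the source, with Gaussian tails critical for squared error. Our second result is modeled on that dichotomy. Dumont (2022) proved that an entropy-based hard clustering criterion selects a finite order, for compact sample and parameter spaces and densities bounded above and below. Our bound covers soft assignments, unbounded data and parameters, and every local maximum of the sample criterion.

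For the ordinary mixture likelihood, Polyanskiy and Wu (2020) obtained $O(\log n)$ components for univariate normal mixtures with subgaussian mixing distributions. Han, Shen, and Wu (2026) obtained a number bounded in probability, in any dimension, when the truth is a finite normal mixture and the means are restricted to a cube. With squared weights, we obtain an almost sure bound for general exponential families without assuming that the model is correct. The scale $\sqrt{\log(1/w)}$ is familiar from learning mixture means (Regev and Vijayaraghavan 2017), where it governs sample complexity. Here it governs consistency. We know of no earlier sharp separation constant for the order selected by an entropy-penalized mixture likelihood.

Section 2 sets out the model. Section 3 derives the squared weights, and Section 4 counts the pseudo-classes. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in Appendix A.

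## 2. Background

Let $F$ and $G$ be the majority and minority distributions on $\mathbb R^p$. We use the overlap condition of Owen (2007).

**Definition 1.** $F$ *surrounds* $x$ if there are $\epsilon,\delta>0$ such that $F\{y:\psi^T(y-x)\ge\epsilon\}>\delta$ for every unit vector $\psi$.

The surrounded points form the interior $\Omega$ of the convex hull of the support of $F$. Throughout, we assume that $F$ and $G$ have everywhere finite moment generating functions and that $G(\Omega)=1$. Write

$$\Lambda(\beta)=\log\int e^{\beta^Tx}dF(x),\qquad f_\beta(x)=e^{\beta^Tx-\Lambda(\beta)},\qquad \Lambda^*(x)=\sup_\beta\log f_\beta(x).$$

Thus $f_\beta$ is the density of an exponential tilt of $F$, and $\Lambda^*$ is the Cramér transform. The map $\nabla\Lambda$ is a homeomorphism from $\mathbb R^p$ onto $\Omega$ (Brown 1986, theor. 3.6). Owen's theorem says that the limiting logistic slope is the one for which $\nabla\Lambda(\beta)$ equals the minority sample mean.

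Let $x_1,\dots,x_n\in\Omega$ be the minority observations, with empirical distribution $G_n$. Let $F_N$ be the empirical distribution of $N$ independent draws from $F$ or, as in Owen's formulation, $F$ itself. The relabeling log-likelihood (Li, Adams, and Bellotti 2022, eq. 8) is

$$\ell_N(\phi,\alpha,\beta)=\sum_{i=1}^n\log\sum_{k=1}^K\phi_kq_k(x_i)+N\int\log q_0\,dF_N,\tag{1}$$

where

$$q_0(x)=\Big(1+\sum_{k=1}^K e^{\alpha_k+\beta_k^Tx}\Big)^{-1},\qquad q_k(x)=q_0(x)e^{\alpha_k+\beta_k^Tx}.$$

We delete empty pseudo-classes, so the $\phi_k$ are positive and sum to one. A *local* maximizer refers to a fixed $K$. A *global* maximizer is optimal over all $K\ge1$.

## 3. Relabeling and Squared Weights

For a distribution $P$ with finite mean, define

$$L(\phi,\beta;P)=\int\log m\,dP,\qquad m=\sum_{k=1}^K\phi_k^2f_{\beta_k},\qquad p_k=\frac{\phi_k^2f_{\beta_k}}{m}.\tag{2}$$

One factor $\phi_k$ is explicit in (1). The second comes from the intercept, which estimates the size of the pseudo-class again. The next theorem makes this exact, using the tilting interpretation of logistic regression (Anderson 1972; Qin and Zhang 1997).

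**Theorem 1.** *Let $(\phi,\alpha,\beta)$ be a local maximizer of $\ell_N$. Then $d\tilde F=q_0\{dF_N+(n/N)\,dG_n\}$ is a probability distribution, and $(\phi,\beta)$ is a local maximizer of $L(\cdot\,;G_n)$ formed with $\tilde F$ in place of $F$. The corresponding $p_k(x_i)$ are the E-step probabilities, and*

$$\frac1n\sum_{i=1}^np_k(x_i)=\phi_k,\qquad \frac1n\sum_{i=1}^np_k(x_i)^2\ge\frac{\phi_k(1+\phi_k)}2.$$

*In particular, each $k$ has an observation with $p_k(x_i)>1/2$. Hence $K\le n$ and the slopes $\beta_k$ are distinct.*

Li, Adams, and Bellotti name two ways in which an extra pseudo-class can be redundant: it may be empty, or it may duplicate another. Theorem 1 rules out duplication at a local maximum, for any data and any degree of imbalance.

**Theorem 2.** *Fix $x_1,\dots,x_n\in\Omega$. Almost surely, $\ell_N$ has a global maximizer for all large $N$. Every sequence of global maximizers with $N\to\infty$ has a subsequence along which $K$ is constant and $(\phi,\beta)$ converges to a global maximizer of $L(\cdot\,;G_n)$ with $K$ pseudo-classes.*

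The proof passes through the Poisson process limit of logistic regression (see Fithian and Hastie 2013). Since the count is preserved, we work with $L$ from now on.

Putting $\omega_k=\phi_k^2/\sum_l\phi_l^2$ gives

$$L=\int\log\sum_k\omega_kf_{\beta_k}\,dP-2\log\sum_k\sqrt{\omega_k}.$$

Relabeling therefore fits a mixture of tilts, penalized by the Rényi entropy of order 1/2 of its weights. The penalty is charged per observation, so it does not fade as $n$ grows.

## 4. The Number of Pseudo-Classes

Now let $X,X_1,X_2,\dots$ be independent draws from $G$. For each $n$, choose any global maximizer of $L(\cdot\,;G_n)$. Denote its number of pseudo-classes by $\hat K_n$ and its proportions by $\hat\phi_{nk}$.

### 4.1. A Threshold at the Half Moment

**Theorem 3.**

*(a) Suppose that*

$$Ee^{s\Lambda^*(X)}<\infty\quad\text{for some }s>1/2.\tag{3}$$

*There is a nonrandom $c>0$ such that, almost surely, for all large $n$, every local maximizer of $L(\cdot\,;G_n)$, whatever its $K$, has $\phi_k\ge c$ and $\|\beta_k\|\le1/c$ for all $k$. In particular, $K\le1/c$. Almost surely, every subsequence of the global maximizers has a further subsequence with constant $K$ that converges to a global maximizer of $L(\cdot\,;G)$ with $K$ pseudo-classes.*

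*(b) If $Ee^{s\Lambda^*(X)}=\infty$ for some $s<1/2$, then $\liminf_n\min_k\hat\phi_{nk}=0$ almost surely.*

*(c) If $\sup_\beta Ef_\beta(X)^s=\infty$ for some $s\in(0,1/2)$, then $\hat K_n\to\infty$ almost surely. When $F$ is normal, the hypothesis of (b) implies this hypothesis.*

### 4.2. When No Relabeling Occurs

Lindsay (1983) showed that a single component $\beta_0$ maximizes the ordinary mixture likelihood if and only if $E(f_\beta/f_{\beta_0})\le1$ for all $\beta$. For relabeling, a weaker condition with a square root is sufficient.

**Theorem 4.** *Suppose that (3) holds and that, for some $\beta_0$,*

$$E\{f_\beta(X)/f_{\beta_0}(X)\}^{1/2}\le1\quad\text{for all }\beta.\tag{4}$$

*Then, almost surely, $\hat K_n=1$ for all large $n$.*

By the Cauchy–Schwarz inequality, (4) holds whenever the logistic model is correct, that is, $dG=f_{\beta_0}dF$.

**Corollary 1.** *Let $F=N(\mu_0,\Sigma_0)$ with $\Sigma_0$ nonsingular, and $G=N(\mu_1,\Sigma_1)$. Let $\lambda$ be the largest eigenvalue of $\Sigma_0^{-1}\Sigma_1$. Almost surely, $\hat K_n=1$ for all large $n$ if $\lambda<2$, and $\hat K_n\to\infty$ if $\lambda>2$.*

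### 4.3. Identification of the Number of Clusters

We turn to the setting for which relabeling was designed. Let

$$F=N(0,I),\qquad G=\sum_{j=1}^Jw_jN(\theta_j,I),\qquad J\ge2.\tag{5}$$

Any common nonsingular covariance reduces to this case by an affine change of variables. Put $w=\min_jw_j>0$ and $\Delta=\min_{j\ne j'}\|\theta_j-\theta_{j'}\|$.

**Theorem 5.**

*(a) For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If*

$$\Delta^2\ge(16+\varepsilon)\log(1/w)+C_\varepsilon,$$

*then every global maximizer of $L(\cdot\,;G)$ has exactly $J$ pseudo-classes. They can be numbered so that*

$$\|\beta_j-\theta_j\|<1,\qquad 1/2<\phi_j/w_j<2.\tag{6}$$

*Consequently, $\hat K_n=J$ for all large $n$, almost surely.*

*(b) Fix $\sigma\in[15.99,16)$. Let $p=J$, $w_j=1/J$, and $\theta_j=\delta e_j$, where $e_j$ is the $j$th coordinate vector and $\Delta^2=2\delta^2=\sigma\log J$. If $J$ is large enough, every global maximizer of $L(\cdot\,;G)$ has more than $J$ pseudo-classes. Consequently, $\hat K_n>J$ for all large $n$, almost surely.*

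In part (b), every true cluster receives its own pseudo-class. The error is an additional pseudo-class near the center of the simplex. This happens although the largest coordinate of an observation identifies its cluster with probability tending to one as $J\to\infty$. By contrast, suitably penalized likelihood estimates the order of a fixed normal mixture consistently without any separation requirement (Gassiat and van Handel 2013).

## 5. Examples

### 5.1. Structure That Is Missed

Let $F=N(0,I)$, and let $G$ be the equal mixture of $N(\theta,I)$ over $\theta\in\{-1,1\}^p$. Condition (3) holds. Since $\cosh t\le e^{t^2/2}$, we have $Ee^{t^TX}\le e^{\|t\|^2}$, which is (4) with $\beta_0=0$. The procedure therefore eventually returns one pseudo-class. By symmetry, every linear score has area under the ROC curve (AUC) equal to 1/2. Yet the score $\|x\|^2$ has AUC tending to one as $p\to\infty$.

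### 5.2. Structure That Is Not There

Let $F=G$ be uniform on the unit ball, so the features carry no information. For $\|\beta\|\ge1$, the quantity $e^{\Lambda(\beta)}$ is of exact order $e^{\|\beta\|}\|\beta\|^{-(p+1)/2}$. Hence

$$\Lambda^*(x)=\frac{p+1}2\log\frac1{1-\|x\|}+O(1),$$

and $Ee^{s\Lambda^*(X)}$ is finite exactly when $s<2/(p+1)$. For $p\le2$, Theorem 4 gives $\hat K_n=1$ eventually. For $p\ge4$, Theorem 3(b) shows that spurious pseudo-classes appear for infinitely many $n$, almost surely.

## 6. Discussion

The relabeling likelihood selects its own number of pseudo-classes because it counts their proportions twice. Under (3), this keeps the model bounded without tuning. It also imposes a resolution limit, so an empty pseudo-class is not evidence that the minority lacks useful structure. If the $\phi_k$ are fixed at $1/K$, the limit (A1) below becomes, up to a constant, an ordinary mixture likelihood after its total mass is optimized. That change removes the entropy penalty at fixed $K$.

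Our results have three limitations. Section 4 lets $N\to\infty$ before $n\to\infty$ and gives no joint rate. The boundary exponent $s=1/2$ is not treated, and for general $F$, Theorem 3(b) gives vanishing proportions rather than an unbounded count. Finally, we describe maximizers of the likelihood. Theorems 1 and 3(a) apply to any local maximum that EM reaches, whereas the other results concern the global maximum and do not analyze cross-validation.

## Appendix A. Proofs

### A.1. Optimality Conditions and the Imbalanced Limit

**Lemma 1.** *At a local maximizer of $L(\cdot\,;P)$,*

$$\int p_k\,dP=\phi_k,\qquad\int xp_k\,dP=\phi_k\nabla\Lambda(\beta_k),\qquad\int p_k^2\,dP\ge\frac{\phi_k(1+\phi_k)}2.$$

*At a global maximizer, also $P(m\le t^2f_\beta)\le3t$ for all $\beta$ and all $t>0$.*

*Proof.* The middle identity is stationarity in $\beta_k$, combined with the first. Multiplying $\phi_k$ by $e^t$ and renormalizing changes $L$ by

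$$\int\log(1-p_k+e^{2t}p_k)\,dP-2\log(1-\phi_k+e^t\phi_k).$$

At $t=0$, the first derivative is $2\int p_k\,dP-2\phi_k$, and the second is $4\int p_k(1-p_k)\,dP-2\phi_k(1-\phi_k)$. These give the first and third statements.

For a global maximizer, add a pseudo-class with slope $\beta$ and weight $t$, and renormalize. Optimality gives $\int\log(1+t^2f_\beta/m)\,dP\le2\log(1+t)\le2t$. Now use $2/\log2<3$. ∎

**Proof of Theorem 1.** Write $u(x)=\sum_ke^{\alpha_k+\beta_k^Tx}$ and $\nu=NF_N+nG_n$. Then

$$\ell_N=\sum_i\log\sum_k\phi_ke^{\alpha_k+\beta_k^Tx_i}-\int\log(1+u)\,d\nu.$$

For other parameter values, marked by primes, concavity gives

$$-\log(1+u')\ge-\log(1+u)-\frac{u'-u}{1+u}.$$

Form $f_\beta$ with the finite measure $\tilde F$, and put $\lambda_k'=(N/n)\int e^{\alpha_k'+\beta_k'^Tx}d\tilde F$. We obtain $\ell_N(\phi',\alpha',\beta')\ge nQ(\phi',\lambda',\beta')+\text{const}$, where

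$$Q(\phi,\lambda,\beta)=\int\log\sum_k\phi_k\lambda_kf_{\beta_k}\,dG_n-\sum_k\lambda_k.\tag{A1}$$

Equality holds at the given point, which is therefore a local maximizer of $Q$. Stationarity in $\phi$ and in $\lambda$ shows that both $\phi_k$ and $\lambda_k$ equal the average E-step probability of class $k$. Thus $\lambda=\phi$, and $Q(\phi',\phi',\beta')=L(\phi',\beta';G_n)-1$ proves local optimality for $L$.

Since $\int u\,d\tilde F=n/N$ and $\int(1+u)\,d\tilde F=1+n/N$, the measure $\tilde F$ has mass one. Lemma 1 gives the displayed relations, and hence $\max_ip_k(x_i)>1/2$. Two classes with equal slopes would have a constant ratio $p_k/p_l$, so they could not both exceed 1/2 somewhere. ∎

**Proof of Theorem 2.** Empirical distributions converge uniformly over half-spaces. Hence there are $\epsilon,\delta>0$ with which $F_N$ surrounds every $x_i$ for all large $N$. Put $a_k(x)=Ne^{\alpha_k+\beta_k^Tx}$ and $a=\sum_ka_k$. Then

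$$\ell_N+n\log N=\sum_i\log\sum_k\phi_ka_k(x_i)-\sum_i\log\Big(1+\frac{a(x_i)}N\Big)-N\int\log\Big(1+\frac aN\Big)dF_N.\tag{A2}$$

For $N\ge n$, the choice $K=1$, $a\equiv1$ gives a value above $-2$.

Let $A=\max_{i,k}a_k(x_i)e^{\epsilon\|\beta_k\|}$. Then $a\ge A$ on a half-space of $F_N$-mass at least $\delta$. Since $N\log(1+A/N)$ increases with $N$, for $N\ge N_0=2n/\delta$ the value (A2) is at most

$$n\log A-2n\log(1+A/N_0).$$

This tends to $-\infty$ as $A\to\infty$. Whenever (A2) is at least $-2$, we therefore have

$$A\le A_0,\qquad\sum_k\phi_ka_k(x_i)\ge b_0:=e^{-2}A_0^{1-n}\quad\text{for all }i,\tag{A3}$$

with $A_0$ independent of $N$ and $K$. By (A3), a positive lower bound on $\max_i\phi_ka_k(x_i)$ keeps $\phi_k$ away from zero and bounds $\beta_k$ and $\alpha_k+\log N$.

Fix $N$ and an upper limit on $K$. Along a subsequence of a maximizing sequence, $K$ is constant, and each class either has such a lower bound or has $\max_i\phi_ka_k(x_i)\to0$. Deleting classes of the second kind and renormalizing does not reduce the limiting value. The maximum is therefore attained. By Theorem 1 it has $K\le n$, whatever the upper limit, so a global maximizer exists.

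At a global maximizer, Theorem 1 and (A3) give $\max_i\phi_ka_k(x_i)\ge b_0/2$ for every $k$. The parameters $(\phi,\alpha+\log N,\beta)$ thus lie in a compact set independent of $N$. Write $a_k=n\lambda_kf_{\beta_k}$, with tilts of $F$. The bounds $a-a^2/(2N)\le N\log(1+a/N)\le a$ and the uniform law of large numbers show that (A2) converges to $n\log n+nQ$, uniformly on compact sets for each $K$. Every limit point of maximizers therefore maximizes $Q$ over all $K$. As before, $\lambda=\phi$, and $(\phi,\beta)$ maximizes $L$. ∎

### A.2. The Half-Moment Threshold

At a local maximizer, $dP_k=p_k\,dP/\phi_k$ is a probability distribution with mean $\nabla\Lambda(\beta_k)$, and $P=\sum_k\phi_kP_k$. The definition of $\Lambda^*$ also gives, for all $b,\epsilon>0$,

$$b\|x\|\le\epsilon\Lambda^*(x)+C_{b,\epsilon}.\tag{A4}$$

**Lemma 2.** *Let $P(\Omega)=1$, and consider a local maximizer of $L(\cdot\,;P)$.*

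*(a) If $D\subset\Omega$ is compact and convex, $P_k(D)\ge3/4$, and $\int\|x\|\,dP_k\le M$, then $\|\beta_k\|$ has a bound depending only on $F$, $D$, and $M$.*

*(b) For each $c>0$ there is a nonrandom $b$ such that, almost surely, for $P=G_n$ and all large $n$, $\phi_k\ge c$ implies $\|\beta_k\|\le b$.*

*Proof.* Choose $d>0$ so that the open balls of radius $d$ about points of $D$ lie in $\Omega$. The mean of $P_k$ is a convex combination of a point of $D$, with weight at least 3/4, and a point of $\Omega$. The open ball of radius $3d/4$ about this mean therefore lies in $\Omega$. The mean also has norm at most $M$, so it lies in a fixed compact subset of $\Omega$. Applying $(\nabla\Lambda)^{-1}$ proves (a).

For (b), choose $D$ with $G(D^c)<c/4$. Use $P_k\le P/c$, the strong law, and (a). ∎

**Proof of Theorem 3.** *(a)* Choose a compact convex $D\subset\Omega$ and constants $M,B$ so that, almost surely, $P=G_n$ eventually satisfies

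$$P(D^c)\le1/16,\qquad\int\|x\|\,dP\le M,\qquad\int e^{s\Lambda^*}dP\le B.$$

Consider any local maximizer. Let $T$ be the set of classes with $P_k(D)\ge3/4$ and $\int\|x\|\,dP_k\le4M$. By Markov's inequality, $T$ has total weight at least 1/2. By Lemma 2(a), its slopes have norm at most a constant $b$. Choose $a$ so that $1/a\le f_\beta\le a$ on $D$ whenever $\|\beta\|\le b$.

Lemma 1 gives $\int p_k\,dP_k\ge1/2$. Each $k\in T$ therefore has a point $x\in D$ with $p_k(x)\ge1/4$, and so

$$a\phi_k^2\ge\frac{m(x)}4\ge\frac1{4a}\sum_{l\in T}\phi_l^2.$$

Summing over $k\in T$ gives $|T|\le4a^2$. Some class in $T$ thus has weight at least $1/(8a^2)$. It follows that $m(x)\ge c_1e^{-b\|x\|}$ everywhere, for a constant $c_1>0$.

Fix $r$ with $1/2<r<\min(s,1)$. For every class $k$, (A4) gives

$$\phi_k=\int p_k\,dP\le\int p_k^r\,dP\le\phi_k^{2r}c_1^{-r}\int e^{r\Lambda^*(x)+rb\|x\|}dP\le C\phi_k^{2r}.$$

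Hence $\phi_k\ge C^{-1/(2r-1)}$, and Lemma 2(b) bounds all the slopes.

The global maximizers eventually lie in a compact set. Almost surely, $L(\cdot\,;G_n)\to L(\cdot\,;G)$ uniformly on compact sets for each $K$, because $|\log m|\le C(1+\|x\|)$ there. This proves the last assertion.

*(b)* Suppose that the smallest proportion stays away from zero. By Lemma 2(b), $m(x)\le Ce^{b\|x\|}$ for all large $n$. Taking $t=1/(4n)$ in Lemma 1 shows that $f_\beta(X_n)<16n^2m(X_n)$ for every $\beta$. Applying (A4) with $\epsilon<1-2s$, we obtain $s\Lambda^*(X_n)\le\log n$ for all large $n$. This event has probability zero, since $Ee^{s\Lambda^*(X)}=\infty$ and the second Borel–Cantelli lemma give $e^{s\Lambda^*(X_n)}>n$ infinitely often.

*(c)* Work on the almost sure event where $G_n\to G$ weakly and Lemma 2(b) holds for all rational $c$. Suppose that $\hat K_n$ is constant along a subsequence. We may assume that the proportions converge along it.

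Let $m_0$ be the part of $m$ from classes with positive limiting proportions. Then $m_0\le Ce^{b\|x\|}$, and $\int(1-m_0/m)\,dG_n\to0$. Thus $m\le2Ce^{b\|x\|}$ outside a set of vanishing $G_n$-mass. Lemma 1 and the portmanteau theorem give

$$G\{f_\beta(x)e^{-b\|x\|}>2C/t^2\}\le3t\quad\text{for all }\beta\text{ and }t>0.$$

Hence $\sup_\beta E\{f_\beta(X)e^{-b\|X\|}\}^r<\infty$ for $0<r<1/2$. Since $G$ has all exponential moments, Hölder's inequality gives $\sup_\beta Ef_\beta(X)^s<\infty$ for every $s\in(0,1/2)$, a contradiction.

For normal $F$, we may take $F=N(0,I)$, so that $\Lambda^*(x)=\|x\|^2/2$. For $r,\epsilon>0$,

$$\int f_\beta(x)^re^{-\epsilon\|\beta\|^2/2}d\beta=C\exp\Big\{\frac{r^2}{r+\epsilon}\Lambda^*(x)\Big\}.$$

Given $s$ as in (b), choose $r\in(s,1/2)$ and $\epsilon$ with $r^2/(r+\epsilon)\ge s$. Taking expectations shows that $\sup_\beta Ef_\beta(X)^r=\infty$. ∎

**Proof of Theorem 4.** If $K\ge2$, then $m<(\sum_k\phi_kf_{\beta_k}^{1/2})^2$ everywhere. By Jensen's inequality and (4),

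$$L(\phi,\beta;G)-E\log f_{\beta_0}<2\log\sum_k\phi_kE(f_{\beta_k}/f_{\beta_0})^{1/2}\le0.$$

Every global maximizer of $L(\cdot\,;G)$ therefore has $K=1$. Apply Theorem 3(a). ∎

**Proof of Corollary 1.** Take $F=N(0,I)$. Then $Ee^{s\|X\|^2/2}$ is finite exactly when $s\lambda<1$. For $\lambda>2$, apply Theorem 3(c). For $\lambda<2$, condition (3) holds. With $\beta_0=\mu_1$ and $d=\beta-\mu_1$, the expectation in (4) is $\exp(d^T\Sigma_1d/8-\|d\|^2/4)\le1$. ∎

### A.3. The Resolution Limit

Assume (5), so that $f_\beta(x)=e^{\beta^Tx-\|\beta\|^2/2}$ and (3) holds. By Theorem 3(a), it suffices to prove the population statements of Theorem 5. Write $E_j$ for expectation under $N(\theta_j,I)$, and $H(\pi)$ for the Shannon entropy. Both parts rest on the following lemma.

**Lemma 3.** *Let $0<\eta<1/8$ and $\tau=(\eta/16)^4$. Divide the classes of a global maximizer of $L(\cdot\,;G)$ into two sets $\mathcal A$ and $\mathcal C$, and put $m_{\mathcal C}=\sum_{k\in\mathcal C}\phi_k^2f_{\beta_k}$. Suppose that*

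*(i) for every $k\in\mathcal A$ and every probability vector $\pi$,*

$$(1/4-2\eta)\sum_j\pi_j\|\beta_k-\theta_j\|^2-2H(\pi)\ge-\tau;$$

*(ii) for every $j$,*

$$w_j^{-1}e^{-(\Delta-1)^2/8}\le\tau,\qquad E_j\{m_{\mathcal C}/(w_j^2f_{\theta_j})\}^{1/4}\le\tau.$$

*Then $\mathcal A$ has exactly $J$ classes, and they can be numbered so that (6) holds.*

*Proof.* Write $X=\theta_U+\xi$, where $U$ is the true cluster and $\xi\sim N(0,I)$. Given $(X,U)$, draw a pseudo-label $Z$ with probabilities $p_k(X)$. By Lemma 1, $\Pr(Z=k)=\phi_k$. Define

$$t_{jk}=E_jp_k,\qquad l_{jk}=-\log t_{jk},\qquad\pi_{jk}=w_jt_{jk}/\phi_k,$$
$$d_{jk}=\beta_k-\theta_j,\qquad b_{jk}=E(\xi\mid U=j,Z=k).$$

Thus $\pi_{jk}=\Pr(U=j\mid Z=k)$. The loss relative to the true cluster is $g_j=\log(w_j^2f_{\theta_j}/m)$, and we put $g_{jk}=E\{g_j(X)\mid U=j,Z=k\}$.

*Step 1: the loss within a class.* Let $I_{jk}$ be the Kullback–Leibler divergence of the law of $\xi$, given $U=j$ and $Z=k$, from $N(0,I)$. This law has relative density $p_k/t_{jk}$. The variational formula for the divergence, applied to a linear function, and the bound $p_k\le1$ give

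$$\|b_{jk}\|^2/2\le I_{jk}=E(\log p_k\mid U=j,Z=k)+l_{jk}\le l_{jk}.\tag{A5}$$

Substitute $m=\phi_k^2f_{\beta_k}/p_k$ in $g_j$. Dropping the subscripts on the right,

$$\begin{aligned}g_{jk}&=2\log\pi+l+I+\|d\|^2/2-d^Tb\\&\ge2\log\pi+\eta l+(1-\eta/2)\|b\|^2-d^Tb+\|d\|^2/2\\&\ge2\log\pi+\eta(l+\|d\|^2)+(1/4-2\eta)\|d\|^2.\end{aligned}$$

The last line minimizes over $b$ and uses $1/(4-2\eta)\le(1+\eta)/4$. Put $D_k=\sum_j\pi_{jk}(l_{jk}+\|d_{jk}\|^2)$. By (i),

$$\sum_j\pi_{jk}g_{jk}\ge\eta D_k-\tau,\qquad k\in\mathcal A.\tag{A6}$$

*Step 2: matched classes.* For any $\beta$ and any probability vector $\pi$,

$$\sum_j\pi_j\|\beta-\theta_j\|^2\ge\frac12\sum_{j,j'}\pi_j\pi_{j'}\|\theta_j-\theta_{j'}\|^2\ge\frac{\Delta^2}2\big(1-\max_j\pi_j\big).\tag{A7}$$

Let $\kappa=\eta/4$, and call $k\in\mathcal A$ *matched* if $D_k\le\kappa$. Condition (ii) implies $\Delta>2$. By (A7), a matched class therefore has a cluster $j$ with $\pi_{jk}\ge1-\kappa$, and we say that $k$ is matched to $j$. For this pair,

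$$l_{jk}+\|d_{jk}\|^2\le2\kappa,\qquad e^{-2\kappa}\le\phi_k/w_j\le(1-\kappa)^{-1}.$$

So (6) holds for the pair. Since $t_{jk}>1/2$, at most one class is matched to each cluster.

Let $\mathcal D$ be the set of unmatched classes in $\mathcal A$, and let $V$ be the set of unmatched clusters. It remains to show that both are empty. Since $\tau\le\eta^2/16$, (A6) gives

$$\sum_j\pi_{jk}(g_{jk}-\eta l_{jk}/2)\ge\eta D_k/2-\tau\ge\eta^2/16,\qquad k\in\mathcal D.\tag{A8}$$

*Step 3: a competing fit.* Delete the classes in $\mathcal D$, and add a class $(w_j,\theta_j)$ for each $j\in V$. Put

$$r=\sum_{k\in\mathcal D}p_k,\qquad u=Er,\qquad v=\sum_{j\in V}w_j,\qquad m'=(1-r)m+\sum_{j\in V}w_j^2f_{\theta_j}.$$

The new weights sum to $1-u+v>0$. Renormalizing and using optimality gives

$$0\ge E\log(m'/m)-2\log(1-u+v)\ge\sum_jw_jT_j,\tag{A9}$$

where $T_j=E_j\{\log(m'/m)+2r\}-2\cdot\mathbf 1\{j\in V\}$.

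Suppose first that class $h$ is matched to $j$. Then $m'\ge(1-r)m$ and $m'\ge\phi_h^2f_{\beta_h}$. Average the two resulting bounds on $\log(m'/m)$ with weights $1-r$ and $r$. Using $(1-r)\log(1-r)\ge-r$ and Step 2, we get

$$\log(m'/m)\ge r\,(g_j-1-5\kappa+d_{jh}^T\xi).$$

By (A5), $|d_{jh}^Tb_{jk}|\le\sqrt{\eta l_{jk}}\le(\eta l_{jk}+1)/2$. Since $5\kappa<1/2$,

$$T_j\ge\sum_{k\in\mathcal D}t_{jk}(g_{jk}-\eta l_{jk}/2).\tag{A10}$$

Suppose next that $j\in V$. Then $\log(m'/m)\ge g_j$. Put $R=\{(1-r)m/(w_j^2f_{\theta_j})\}^{1/4}$. We have

$$(1-r)g_j\ge4(1-r)\log\frac{1-r}R\ge4(1-r)-4R,$$

with all terms read as zero if $r=1$. Every matched class has $\|d_{jk}\|\ge\Delta-1$, and $E_j(f_{\beta_k}/f_{\theta_j})^{1/2}=e^{-\|d_{jk}\|^2/8}$. Subadditivity of roots, Jensen's inequality, and (ii) give $E_jR\le\sqrt\tau+\tau\le2\sqrt\tau$. Hence

$$T_j\ge\sum_{k\in\mathcal D}t_{jk}g_{jk}+2E_j(1-r)-8\sqrt\tau.\tag{A11}$$

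Let $u'=\sum_{j\in V}w_jE_j(1-r)$, so that $v\le u+u'$. Combining (A8)–(A11) yields

$$0\ge\frac{\eta^2}{16}u+2u'-8\sqrt\tau\,v\ge\frac{\eta^2}{32}(u+u').$$

Thus $u=u'=v=0$, and both $\mathcal D$ and $V$ are empty. ∎

**Proof of Theorem 5(a).** Take $\mathcal C=\emptyset$ and $\eta=\varepsilon/\{8(16+\varepsilon)\}$, so that $(1/8-\eta)(16+\varepsilon)=2$. For a probability vector $\pi$, put $\rho=1-\max_j\pi_j$. Fano's bound gives $H(\pi)\le\rho\log(eJ/\rho)$. By (A7), the left side of (i) is at least

$$\rho(A+2\log\rho)\ge-2e^{-1-A/2},\qquad A=(1/8-\eta)\Delta^2-2\log J-2.$$

Since $J\le1/w$, we have $A\ge(1/8-\eta)C_\varepsilon-2$. Also, $(\Delta-1)^2\ge\Delta^2/2-1$ gives $w^{-1}e^{-(\Delta-1)^2/8}\le e^{1/8-C_\varepsilon/16}$. For large enough $C_\varepsilon$, both conditions of Lemma 3 hold. ∎

**Proof of Theorem 5(b).** Write $\delta^2=a\log J$, with $7.995\le a<8$. All limits below are as $J\to\infty$, uniformly over maximizers. We apply Lemma 3 with $\eta=10^{-5}$ and $\mathcal C=\{k:\|\beta_k\|\le\delta/20\}$.

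To check (i), take $k\in\mathcal A$ and put $y=\beta_k/\delta$, so that $\|y\|>1/20$. We have $(1/4-2\eta)\delta^2\ge2(0.999)\log J$. By Gibbs' inequality, the left side of (i) is at least

$$-2\log\sum_jJ^{-0.999\|y-e_j\|^2}.$$

If $y_j\le\|y\|^2/4$, then $\|y-e_j\|^2\ge1+1/800$. These indices contribute $o(1)$ to the sum in total. There are at most $16/\|y\|^2\le6400$ other indices, and all but at most one of them have $\|y-e_j\|^2\ge1/2$. The sum is therefore at most $1+o(1)$, which proves (i).

The first quantity in (ii) is $J^{1-a/4+o(1)}\to0$. For the second, use $f_{\theta_j}^{3/4}=e^{-3\delta^2/32}f_{3\theta_j/4}$. Under $N(3\theta_j/4,I)$, the mean of $m_{\mathcal C}$ is at most $e^{3\delta^2/80}$. Jensen's inequality then bounds the second quantity by

$$J^{1/2}e^{-3\delta^2/32+3\delta^2/320}=J^{1/2-27a/320}\to0.$$

Thus $\mathcal A$ consists of $J$ classes satisfying (6).

Suppose that $\mathcal C$ is empty. Fix $s\in(1/2,4/a)$, and let $Q_j=N(\theta_j/2,I)$. By (6), for $k\ne j$,

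$$E_{Q_j}f_{\beta_k}^s=\exp\{s\beta_k^T\theta_j/2-s(1-s)\|\beta_k\|^2/2\}=J^{-as(1-s)/2+o(1)}.$$

Since $\phi_k\le2/J$,

$$E_{Q_j}\Big(\sum_{k\ne j}\phi_k^2f_{\beta_k}\Big)^s\le J^{-s\gamma+o(1)},\qquad\gamma=\frac{2s-1}s+\frac{a(1-s)}2.$$

Here $\gamma-a/4=(2s-1)(1/s-a/4)>0$. Under $Q_j$, we also have $\log f_{\beta_j}=O_p(\delta)$, so $\phi_j^2f_{\beta_j}=J^{-2+o_p(1)}$. Choose $\zeta$ with $a/8<\zeta<\min(\gamma,2)/2$. Markov's inequality now gives $Q_j(m\le J^{-2\zeta})\to1$.

The density of $N(\theta_j,I)$ relative to $Q_j$ is at least $e^{-\delta^2/8}=J^{-a/8}$ on a set of $Q_j$-probability 1/2. Averaging over $j$, for large $J$,

$$G(m\le J^{-2\zeta})\ge J^{-a/8}/4.$$

But Lemma 1, with $\beta=0$ and $t=J^{-\zeta}$, bounds the left side by $3J^{-\zeta}$. This is a contradiction for large $J$. Hence $\mathcal C$ is not empty, and $K>J$. ∎
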